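# Formation Maneuver Control for General Maneuver Families: When the Number of Leaders Determines the Graph Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which directed sensing graphs allow a leader-follower formation to perform a prescribed family of maneuvers. The family is a finite-dimensional linear space of analytic deformations containing the translations, and the nominal configuration is generic. Let $r$ be the least number of leaders that determine a maneuver. We assume that $r\le3$ or that the family is *confluent*, a property we prove for all affine families, all coordinatewise modal families, and the projective and conformal vector fields. We show that distributed linear control achieves global exponential tracking, also after any followers are promoted to leaders, if and only if every follower has $r$ disjoint paths to the leaders. The same condition suffices for local tracking along a Lie group whose generators satisfy the assumption. The assumption cannot be dropped: for every $r\ge8$ we construct a family, in a high-dimensional space, for which $r$ disjoint paths are not enough.

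## I. Introduction

Approaches to formation maneuver control can be distinguished by the transformations that leave their constraints invariant. Zhao and Zelazo [1] made this observation their starting point and used bearings to obtain translational and scaling maneuvers in any dimension. They also noted that no extension of the complex Laplacian approach beyond the plane was known. Their discussion suggests a converse question: if the maneuvers are prescribed first, which sensing graphs can realize them?

This question has been answered one family at a time. Translations require one path from each follower to the leaders [2]. Planar similarities require two disjoint paths [3], [4], and affine maneuvers in $\mathbb R^d$ require $d+1$ [5], [6]. Recently, non-uniform scaling was achieved on 2-rooted bidirectional graphs [7], [8]. In each case the number of paths equals the number of leaders needed to specify a maneuver. Frameworks that cover several groups at once have been developed for gradient laws on undirected graphs, but they rely on cliques [9], [10] or simplices [11]. To our knowledge, it has remained unknown whether the agreement between paths and leaders is a general law, for example for formations that bend.

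The contributions of this paper are as follows. Firstly, we prove this law for generic nominal configurations on arbitrary directed graphs, for every analytic linear family that contains the translations and is confluent or needs at most three leaders (Theorem 3). Necessity holds when followers may be promoted to leaders. For nondefective families it holds for static linear laws without promotion. Secondly, we show that confluence covers the families above, arbitrary analytic bending modes, and almost every family with entries in a given function space (Theorem 2). We also obtain local tracking for the similarity, conformal, and projective groups in every dimension $d\ge2$ (Theorem 4). Thirdly, we show that the law is false for some analytic families (Theorem 5).

The main tool comes from coding theory. For scalar polynomial families, Lemma 1 below is a form of the GM-MDS theorem [12], [13] and its extensions [14], [15], expressed through hypergraphs as in [16]. The strategy of splitting at tight sets and moving evaluation points into one multiple point is adapted from [12], [13]. Our flag plays the role of the distinguished basis in [15]. The new elements are the vector-valued results, the counterexample, and the application to formation control.

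Section II formulates the problem and studies uniqueness of the target formation. Section III designs the control laws. Section IV gives the counterexample, and Section V concludes the paper.

## II. The Formation Maneuver Control Problem and General Target Formations

Consider $n$ agents in $\mathbb R^d$, divided into leaders $\mathcal V_\ell$ and $n_f\ge1$ followers $\mathcal V_f$. Each follower obeys $\dot p_i=v_i$, $\dot v_i=u_i$. A directed graph $\mathcal G$ specifies the set $\mathcal N_i$ of agents sensed by follower $i$. Write $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$ and, for $Q\subseteq\mathcal V_f$,
$$\partial Q=\Big(\bigcup_{i\in Q}\mathcal N_i\Big)\setminus Q .$$
The graph is *$k$-rooted* if $|\partial Q|\ge k$ for every nonempty $Q\subseteq\mathcal V_f$. By Menger's theorem, this means that each follower has $k$ paths to the leaders that share only their initial vertex.

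### A. Maneuver Families

Let $X\subseteq\mathbb R^m$ be open and connected. Agent $i$ has a constant *nominal point* $q_i\in X$. A property holds for *generic* $q\in X^n$ if it holds outside the zero set of a nonzero analytic function. The exceptional set has measure zero. An analytic matrix attains its maximal rank generically.

**Definition 1 (Maneuver Family).** A *maneuver family* is an analytic map $E:X\to\mathbb R^{d\times N}$, $N\ge1$, whose null spaces $W(a)=\mathrm{Null}\,E(a)$ satisfy $\bigcap_{a\in X}W(a)=0$. With $E_i=E(q_i)$, the *target formation* of a maneuver $\theta(t)\in\mathbb R^N$ is
$$p_i^*(t)=E_i\theta(t).$$
The family *contains the translations* if $E(a)T\equiv I_d$ for a constant matrix $T$.

For example, $E(a)=[I_d,\ a]$ gives the translational and scaling maneuvers of [1]. Known constant offsets in $p_i^*$ can be subtracted and are omitted.

**Problem 1 (Formation Maneuver Control).** The leaders satisfy $p_i=p_i^*$, know $\theta(t)$, and send no messages. Design the follower inputs from measurements of their neighbors so that the formation *tracks* the maneuver: $p_i-p_i^*\to0$ and $v_i-\dot p_i^*\to0$ from every initial state.

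Let $\nu_k$ be the maximal rank of a matrix obtained by stacking $k$ values of $E$. The *leader number* $r$ is the least $k$ with $\nu_k=N$. A nonzero null vector of a stack lies outside some $W(a)$, so
$$0=\nu_0<\nu_1<\dots<\nu_r=N. \tag{1}$$
The family is *nondefective* if $\nu_k=dk$ for all $k<r$. This holds if $N=dr$, and also if $r\le2$ and the family contains the translations.

**Definition 2 (Confluence).** A *flag of length $\rho$* consists of subspaces $\mathbb R^N=F_0\supseteq F_1\supseteq\dots\supseteq F_\rho=0$ and a sequence $a_1,a_2,\ldots$ in $X$ with the following property. For each $k<\rho$, every accumulation point of every sequence $z_s\in F_k\cap W(a_s)$ lies in $F_{k+1}$. The family is *confluent* if it has a flag of length $r$.

Informally, confluence says that $r$ leaders still determine the maneuver in the limit where their nominal points merge one after another.

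### B. Uniqueness of the Target Formation

A follower can check only whether its own neighborhood agrees with some maneuver. We must show that these local maneuvers coincide.

Let $H$ be a finite hypergraph on a vertex set $U$, with repeated edges allowed. Give each edge $e$ a label $q_e\in X$. A *solution* is a collection $z_v\in\mathbb R^N$, $v\in U$, such that
$$z_u-z_v\in W(q_e)\quad\text{whenever }u,v\in e. \tag{2}$$
Call $H$ *rigid* if, for some labels, all solutions are constant on $U$. This is a maximal-rank condition, so it then holds for generic labels.

The *weight* of $B\subseteq U$ is $w(B)=\sum_e(|e\cap B|-1)^+$, where $x^+=\max(x,0)$. For a partition $\mathcal P$ of $U$, let $n_{\mathcal P}(e)$ be the number of parts that meet $e$. We call $H$ *$\rho$-connected* if every partition satisfies
$$w(U)-\sum_{B\in\mathcal P}w(B)=\sum_e\big(n_{\mathcal P}(e)-1\big)^+\ \ge\ \rho(|\mathcal P|-1). \tag{3}$$
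This is weak partition connectivity [17]. Two observations will be used repeatedly.

**(O1)** A $\rho$-connected hypergraph has $w(U)\ge\rho(|U|-1)$, by the partition into singletons. Conversely, this inequality implies (3) if $w(B)\le\rho(|B|-1)$ for every nonempty proper subset $B$.

**(O2)** Call $B$ *dense* if $2\le|B|<|U|$ and $w(B)\ge\rho(|B|-1)$. Suppose that $H$ is $\rho$-connected and $B$ is a minimal dense set. The hypergraph on $B$ with edges $e\cap B$ is $\rho$-connected by (O1). The hypergraph obtained by contracting $B$ to one vertex is $\rho$-connected by (3). If both are rigid, so is $H$: for generic labels a solution is constant on $B$, and hence gives a solution of the contraction.

**Lemma 1.** *If the family has a flag of length $\rho$, then every $\rho$-connected hypergraph is rigid.*

*Proof.* Set $F_k=0$ for $k>\rho$. We prove a stronger statement in which each vertex has an integer height $h(v)\ge0$. The level sets $A_k=\{v:h(v)\ge k\}$, $k\ge1$, count as additional, unlabeled edges in $w$ and in (3). Solutions must satisfy (2) on the labeled edges, together with
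$$z_u-z_v\in F_k\quad\text{whenever }u,v\in A_k. \tag{4}$$
The lemma is the case $h=0$.

We use induction on $|U|$ plus the number of labeled edges. The case $|U|=1$ is trivial. Observation (O2) remains valid if the contracted vertex receives the largest height in $B$. We may therefore assume that there is no dense set:
$$w(B)\le\rho(|B|-1)-1\qquad\text{for }2\le|B|<|U|. \tag{5}$$
Let $v_0$ be a vertex of maximal height.

Suppose that $v_0$ lies in no labeled edge. Apply (3) to the partition that separates $v_0$ from the rest. At least $\rho$ of the nested level sets meet both parts, so $A_\rho$ contains two vertices. This pair has weight at least $\rho$, and by (5) it equals $U$. Since $F_\rho=0$, rigidity follows from (4).

Otherwise, let $e$ be a labeled edge containing $v_0$. Form $H'$ by deleting $e$ and raising the heights on $e$ by one. Denote the new heights and weights by $h'$ and $w'$. The level sets contribute $\sum_{v\in B}h(v)-\max_Bh$ to $w(B)$. Hence $w'(B)=w(B)$ if $B$ misses $e$, and otherwise
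$$w'(B)-w(B)=1-\big(\max\nolimits_Bh'-\max\nolimits_Bh\big)\le1 .$$
For $B=U$ the difference is zero, because $v_0\in e$. By (5) and (O1), $H'$ is $\rho$-connected. By induction, there are labels for which it has only constant solutions.

Keep these labels and give $e$ the label $a_s$ from Definition 2. Suppose that $H$ has a nonconstant solution $z^{(s)}$ for every $s$. Normalize it so that $z^{(s)}_{v_0}=0$ and $\|z^{(s)}\|=1$, and let $z$ be an accumulation point. Since $v_0$ has maximal height, (4) says that $z_v^{(s)}\in F_{h(v)}$ for all $v$. For $v\in e$ we also have $z_v^{(s)}\in W(a_s)$, so $z_v\in F_{h(v)+1}$.

Thus $z_v\in F_{h'(v)}$ for all $v$, and $z$ is a solution of $H'$ with $z_{v_0}=0$ and $\|z\|=1$. This is a contradiction. ∎

Applied to two vertices joined by $\rho$ edges, Lemma 1 shows that every flag has length at least $r$. For small $r$, no flag is needed.

**Lemma 2.** *If $r\le3$, then every $r$-connected hypergraph is rigid.*

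*Proof.* Use induction on $|U|+\sum_e|e|$. Assume $|U|\ge2$ and discard edges with fewer than two vertices. By (O2), we may assume (5) with $\rho=r$.

If $w(U)>r(|U|-1)$, remove one vertex from one edge. The result is $r$-connected by (O1), and its rigidity implies that of $H$. Hence assume $w(U)=r(|U|-1)$.

If two edges share exactly one vertex, replace them by their union. This preserves $w(U)$ and raises each other weight by at most one. The result is therefore $r$-connected, and rigid by induction. Giving both original edges the label of their union shows that $H$ is rigid. Hence assume that no two edges share exactly one vertex.

If every edge equals $U$, there are $r$ edges, and $H$ is rigid by the definition of $r$. Otherwise $|U|\ge3$, and by (5) every vertex $v$ has degree $w(U)-w(U\setminus\{v\})\ge r+1$. Every edge $e\ne U$ then satisfies
$$r(|e|-1)-1\ \ge\ w(e)\ \ge\ |e|-1+\tfrac12\sum_{f\ne e}|f\cap e|\ \ge\ |e|-1+\tfrac r2|e| .$$
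Thus $(r-2)|e|\ge2r$. It follows that $r=3$ and that all edges have at least six vertices. But then
$$3(|U|-1)=w(U)\ge\tfrac56\sum_e|e|\ge\tfrac{10}3|U|,$$
which is impossible. ∎

**Theorem 1 (Uniqueness of the Target Formation).** *Suppose that the family has a flag of length $\rho$, or that $\rho=r\le3$. Let $\mathcal G$ be $\rho$-rooted and $q$ generic. Let $B\subseteq\mathcal V_f$ be nonempty, and let $y\in\mathbb R^{dn}$ satisfy:*

*(a) $y_j=0$ for $j\notin B$;*

*(b) for each $i\in B$ there is $z_i\in\mathbb R^N$ with $y_j=E_jz_i$ for all $j\in\bar{\mathcal N}_i$.*

*Then $y=0$.*

*Proof.* Take $U=B\cup\{0\}$, where $0$ is a new vertex, and put $z_0=0$. Define the *owner* of agent $j$ to be $j$ if $j\in B$, and $0$ otherwise. Let the edge $e_j$ consist of this owner and all $i\in B$ with $j\in\mathcal N_i$. With the labels $q_j$, the vectors $z_i$ satisfy (2).

Consider a partition of $U$. Each part $Q$ not containing $0$ has $|\partial Q|\ge\rho$. For $j\in\partial Q$, the edge $e_j$ meets $Q$ and its owner lies in another part. Each edge $e_j$ is counted in this way by at most $n_{\mathcal P}(e_j)-1$ parts, which proves (3).

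By Lemma 1 or Lemma 2, all $z_i$ equal $z_0=0$ for generic $q$. There are only finitely many sets $B$, so this holds for all of them simultaneously. ∎

### C. Confluent Families

**Theorem 2 (Confluent Families).** *The following families are confluent.*

*(a) Affine families: every family for which $E(a)$ is an affine function of $a$.*

*(b) Modal families: the coordinates of $E(\cdot)\theta$ range independently over finite-dimensional spaces $\mathcal H_1,\dots,\mathcal H_d$ of analytic functions. Here $r=\max_\mu\dim\mathcal H_\mu$.*

*(c) The projective vector fields on $\mathbb R^d$, with $r=d+2$, and the conformal (Möbius) vector fields on $\mathbb R^d$, $d\ge2$, with $r=d+1$.*

*(d) Generic families: $E=[I_d,\tilde E]$, where the entries of $\tilde E$ are generic in a finite-dimensional space $\mathcal H$ of analytic functions containing the constants, and $d\le N\le d\dim\mathcal H$. Here $r=\lceil N/d\rceil$.*

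*Moreover, every family containing the translations has a flag of length at most $N-d+1$.*

*Proof.* We begin with the last assertion. Choose $a_s\to a\in X$ so that any $r$ of the spaces $W(a_s)$ intersect trivially. Independent uniform samples from shrinking balls have this property almost surely. A nonzero subspace $F_k$ is then contained in at most $r-1$ of the spaces $W(a_s)$.

Pass to a subsequence along which $F_k\cap W(a_s)$ has a constant dimension smaller than $\dim F_k$ and converges in the Grassmannian. Call the limit $F_{k+1}$. Repeating this step produces a flag. If the family contains the translations, then $\dim F_1=N-d$, which gives the bound.

For a scalar family this construction gives $\dim F_k=N-k$, while $r=N$ by (1). Apply it to each $\mathcal H_\mu$ along a common subsequence and take direct sums. This proves (b).

For (d), let $G_k$ be the scalar flag of $\mathcal H$, so that $G_1=\{f:f(a)=0\}$. The columns of $E$ span $S=\mathbb R^d\oplus S'\subseteq\mathcal H^d$, where $S'$ is a generic subspace of $G_1^d$ of dimension $N-d$. The subspace $G_k^d$ has codimension $d(k-1)$ in $G_1^d$. Hence the spaces $S\cap G_k^d$ form a flag of length $\lceil N/d\rceil$. Since $r\ge N/d$, this length equals $r$.

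For (a) and (c) we use the following test. Suppose that $\gamma$ is an analytic arc in $X$ and that $E(\gamma(\tau))z=O(\tau^\rho)$ only for $z=0$. Put
$$F_k=\{z:E(\gamma(\tau))z=O(\tau^k)\}.$$
On $F_k$, the map $\tau^{-k}E(\gamma(\tau))$ extends continuously to $\tau=0$, where its null space is $F_{k+1}$. These spaces therefore form a flag, with $a_s=\gamma(\tau_s)$ and $0\ne\tau_s\to0$.

For (a), choose $b_1,\dots,b_r\in X$ with $\bigcap_kW(b_k)=0$, and take $\gamma(\tau)=b_1+\sum_{k=2}^r\tau^{k-1}(b_k-b_1)$. An affine map that is $O(\tau^r)$ along $\gamma$ vanishes at every $b_k$, so the test applies.

For (c), take $\gamma(\tau)=(\tau,\tau^2,\dots,\tau^d)$. An affine field that is $O(\tau^{d+1})$ along $\gamma$ is zero. A projective field has the form $f(x)=b+Ax-(c^Tx)x$. The coefficient of $\tau^{d+1}$ in $f_\mu(\gamma(\tau))$ is $-c_{d+1-\mu}$. Thus $f(\gamma)=O(\tau^{d+2})$ forces $c=0$ and then $f=0$. Also $r\ge N/d=d+2$.

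A conformal field has the form $f(x)=b+(\lambda I+\Omega)x+2(c^Tx)x-\|x\|^2c$ with $\Omega^T=-\Omega$. It satisfies
$$(f(x)-f(x'))^T(x-x')=(\lambda+c^Tx+c^Tx')\|x-x'\|^2 .$$
Let $\sigma(\tau)=\lambda/2+c^T\gamma(\tau)$, and suppose $f(\gamma)=O(\tau^{d+1})$. The identity shows that $(\sigma(\tau)+\sigma(\eta))(\tau-\eta)^2$ lies in the power series ideal $(\tau^{d+1},\eta^{d+1})$. If the lowest nonzero term of $\sigma$ had degree $k\le d$, the monomial $\tau^k\eta^2$ would occur in this product, which is impossible. Hence $\sigma=0$, so $f$ is affine and $f=0$. Finally, any $d$ points lie on a sphere or affine subspace of codimension two, which is fixed by a one-parameter Möbius group. Thus $r\ge d+1$. ∎

## III. Formation Control Laws

We use the two control laws of [1], with the bearing projections replaced by constant gains $K_{ij}\in\mathbb R^{d\times d}$:
$$u_i=-\sum_{j\in\mathcal N_i}K_{ij}\big[k_p(p_i-p_j)+k_v(v_i-v_j)\big], \tag{6}$$
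$$u_i=-K_i^{-1}\sum_{j\in\mathcal N_i}K_{ij}\big[k_p(p_i-p_j)+k_v(v_i-v_j)-\dot v_j\big]. \tag{7}$$
Here $K_i=\sum_{j\in\mathcal N_i}K_{ij}$. Both laws use a common orientation, and (7) also uses neighbor accelerations. The gains are computed offline from $\mathcal G$, $E$, and $q$.

### A. Design of the Control Gains

Let $\mathbf E$ be the stack of $E_1,\dots,E_n$.

**Lemma 3.** *Under the hypotheses of Theorem 1, there is $\mathcal K\in\mathbb R^{dn_f\times dn}$ such that:*

*(a) block row $i$ is supported on $\bar{\mathcal N}_i$, and $\mathcal K\mathbf E=0$;*

*(b) the principal block submatrix $\mathcal K_{BB}$ is nonsingular for every nonempty $B\subseteq\mathcal V_f$;*

*(c) the follower block $\mathcal K_{ff}$ has positive real eigenvalues.*

*Proof.* Let $\mathcal C_i$ be the space of row vectors that are supported on $\bar{\mathcal N}_i$ and annihilate $\mathbf E$. A vector $y$ is annihilated by $\mathcal C_i$ exactly when it agrees on $\bar{\mathcal N}_i$ with some $\mathbf Ez_i$. Theorem 1 therefore says that $\sum_{i\in B}\mathcal C_i$, restricted to the columns of $B$, has dimension $d|B|$.

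Rado's theorem [18] states that independent representatives can be selected from a finite list of subspaces if and only if every $k$ of them span a space of dimension at least $k$. Fix $B$, and list $d$ copies of each $\mathcal C_i$, $i\in B$, restricted to the columns of $B$. A sublist involving exactly the followers in $B'\subseteq B$ has at most $d|B'|$ members. Its span has dimension at least $d|B'|$, as restriction to the columns of $B'$ shows. Thus some choice of $d$ rows from each $\mathcal C_i$ gives $\det\mathcal K_{BB}\ne0$.

Each of these determinants is a nonzero polynomial on $\prod_i\mathcal C_i^d$. One choice therefore makes all of them nonzero, which proves (a) and (b).

Block elimination now gives $\mathcal K_{ff}=L\Sigma L'$, where $L$ and $L'$ are unit block lower and upper triangular and $\Sigma$ is nonsingular and block diagonal. All leading principal minors of $\Sigma^{-1}\mathcal K_{ff}=(\Sigma^{-1}L\Sigma)L'$ equal one. As in [3], we finish by diagonal scaling. By the Fisher–Fuller theorem [19], if a real matrix $A$ has positive leading principal minors, then $DA$ has positive real eigenvalues for some positive diagonal $D$. Replacing $\mathcal K$ by $D\Sigma^{-1}\mathcal K$ gives (c) and preserves (a) and (b). ∎

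### B. Formation Maneuvering with Constant and Time-Varying Leader Velocity

A follower is *promoted* if it becomes a leader and moves exactly along its target. A *causal law* is any deterministic rule based on the past and present motion of the remaining followers and their neighbors. It may be nonlinear, dynamic, and time-varying, and the remaining followers may pool their measurements.

**Theorem 3 (Graph Condition for Maneuverability).** *Let the family contain the translations and have leader number $r$. Suppose that it is confluent or that $r\le3$. For every directed graph $\mathcal G$ and generic $q$, the following are equivalent.*

*(a) $\mathcal G$ is $r$-rooted.*

*(b) There are gains $K_{ij}$ such that, for all $k_p,k_v>0$, law (6) tracks every maneuver with constant $\dot\theta$, and law (7) tracks every $C^2$ maneuver. Convergence is global and exponential. Law (7) retains this property, with the same gains, after any set of followers is promoted.*

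*(c) For every set of promoted followers, some causal law tracks every constant maneuver.*

*If the family is nondefective, these statements are also equivalent to the following one, which involves no promotion.*

*(d) For some gains, law (6) tracks every constant maneuver.*

*Proof.* Assume (a), take $\mathcal K$ from Lemma 3, and set $K_{ij}=-\mathcal K_{ij}$ for $j\in\mathcal N_i$. Since $\mathcal K\mathbf ET=0$, each block row sums to zero. Hence $K_i=\mathcal K_{ii}$, which is nonsingular. With $\delta=p_f-p_f^*$, we have $\mathcal Kp=\mathcal K_{ff}\delta$. When $\ddot\theta=0$, law (6) gives
$$\ddot\delta=-\mathcal K_{ff}(k_p\delta+k_v\dot\delta).$$
The characteristic roots solve $\lambda^2+k_v\mu\lambda+k_p\mu=0$, where $\mu>0$ is an eigenvalue of $\mathcal K_{ff}$. They have negative real parts.

If $B$ is the set of followers that are not promoted, law (7) is equivalent to
$$\mathcal K_{BB}(\ddot\delta_B+k_v\dot\delta_B+k_p\delta_B)=0 .$$
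Since $\mathcal K_{BB}$ is nonsingular, the accelerations are uniquely determined and the errors decay exponentially. This proves (b), which implies (c) and (d).

Now suppose that (a) fails. Choose a nonempty $Q\subseteq\mathcal V_f$ with $k=|\partial Q|<r$, and fix $i\in Q$. By (1) and genericity, there is $z$ with $E_jz=0$ for all $j\in\partial Q$ and $E_iz\ne0$. Promote every follower outside $Q$. From the same initial state, the agents in $Q$ receive identical measurements under $\theta\equiv0$ and $\theta\equiv z$. They therefore move identically, although the two targets of agent $i$ differ. Thus (c) fails.

Finally, suppose that the family is nondefective and that (d) holds while (a) fails. Assemble $\mathcal K$ from the gains. Every constant target is a limit of trajectories and hence an equilibrium, so $\mathcal K\mathbf E=0$. The equilibrium is unique, so $\mathcal K_{ff}$ is nonsingular. However, the $d|Q|$ rows of $\mathcal K$ that belong to $Q$ are supported on $Q\cup\partial Q$ and annihilate $\mathbf E$. Their rank is at most
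$$d(|Q|+k)-\nu_{k+1}<d(|Q|+k)-\nu_k=d|Q|,$$
which is a contradiction. ∎

**Remark 1.** For translation and scaling, $r=2$ in every dimension. A chain of followers between two leaders, each sensing its two neighbors, is therefore maneuverable for generic $q$. Its bearings impose at most $(d-1)(n_f+1)$ conditions, so the uniqueness assumption of [1] fails when $n_f\ge d$. For all polynomial deformations of degree at most $k$ of an $m$-dimensional nominal shape, the exact condition is that $\mathcal G$ be $\binom{m+k}{k}$-rooted. For instance, cubic bending of a curve requires four disjoint paths. All these families are nondefective.

**Remark 2.** The proof of (b) uses only Lemma 3 and the translations. By Theorem 2, statement (b) thus holds generically on every $(N-d+1)$-rooted graph for *every* family containing the translations.

### C. Formation Maneuvering Along a Lie Group

Spatial rotations and projective maps do not form linear families. Let a Lie group $\Gamma$ act analytically and effectively on a connected $d$-dimensional manifold. The followers are fully actuated second-order systems on this manifold. Let $X$ be a connected chart containing the nominal points, and let the columns of $E$ be a basis of the infinitesimal generators on $X$.

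**Theorem 4 (Group Maneuvers).** *Suppose that $E$ is confluent or that $r\le3$. Let $\mathcal G$ be $r$-rooted and $q$ generic. There are $\varepsilon>0$ and a distributed law, using positions, velocities, and neighbor accelerations, with the following property. Let $g(t)$ be any $C^2$ curve in $\Gamma$, let the leaders follow $g(t)q_j$, and set $y_j=g(t)^{-1}p_j$. If*
$$\|y_f(0)-q_f\|+\|\dot y_f(0)\|<\varepsilon$$
*and each follower starts from the solution of (8) near $g(0)$, then $y_f\to q_f$ and $\dot y_f\to0$ exponentially. Neither $\varepsilon$ nor the rate depends on $g$.*

*Proof.* Take $\mathcal K$ from Lemma 3, with block rows $\mathcal K_i$. In formulas for follower $i$, restrict all stacks to $\bar{\mathcal N}_i$. The corresponding stack $\bar E_i$ has full column rank. By the implicit function theorem, for $y$ near $q$ there is a unique $h_i(y)$ near the identity with $\bar E_i^T(h_i(y)^{-1}y-q)=0$. Define
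$$c_i(y)=\mathcal K_i\big(h_i(y)^{-1}y-q\big).$$
Then $c_i(q)=0$, and $Dc_i(q)=\mathcal K_i$ because $\mathcal K_i\bar E_i=0$.

The element $\hat g_i=g\,h_i(y)$ is a nondegenerate solution of
$$\bar E_i^T(\hat g_i^{-1}p-q)=0 . \tag{8}$$
Follower $i$ continues this solution from its initial value. It thereby obtains $c_i=\mathcal K_i(\hat g_i^{-1}p-q)$ as a local function of the measured positions, without knowing $g(t)$. It chooses its acceleration so that
$$\ddot c_i+k_v\dot c_i+k_pc_i=0, \tag{9}$$
with fixed $k_p,k_v>0$. Near $y=q$, equation (9) can be solved for that acceleration because $\mathcal K_{ii}$ is nonsingular. The equations have a unique joint solution because $\mathcal K_{ff}$ is nonsingular.

Since $y_\ell=q_\ell$, the map $y_f\mapsto c$ is a local diffeomorphism that does not depend on $g$. By (9), a sufficiently small initial value of $(c,\dot c)$ remains in this coordinate neighborhood and decays exponentially. ∎

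By Theorem 2, this result applies to every Lie subgroup of the affine group. For similarities of $\mathbb R^d$, $d\ge2$, we have $r=d$: a rotation can fix any $d-1$ points, whereas a matrix $\lambda I+\Omega$ with $\Omega^T=-\Omega$ that vanishes on a hyperplane is zero. Thus $d$ disjoint paths suffice for local similarity maneuvers. Likewise, $d+1$ suffice for conformal maneuvers and $d+2$ for projective maneuvers.

## IV. Formation Maneuver Control Without Confluence

One might expect the leader number alone to determine the graph condition. This section shows that it does not.

Fix $r\ge8$. Divide $r+4$ variables into groups $0,1,2,3,4$ of sizes $r-8,3,3,3,3$. Consider quadruples $\phi=(\phi_1,\dots,\phi_4)$ of polynomials in these variables, modulo the addition of a common polynomial to all four entries. For a space $\Phi$ of quadruples and $a\in\mathbb R$, let $\Phi_a$ consist of those $\phi\in\Phi$ with the following property: for all $j\ne k$, the difference $\phi_j-\phi_k$ vanishes whenever a variable outside groups $j$ and $k$ is set equal to $a$. The next lemma is proved in the appendix.

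**Lemma 4.** *There are a finite-dimensional real space $\Phi$, spanned by quadruples with rational coefficients, and transcendental real numbers $a_1,\dots,a_r$ such that $\Phi=\sum_s\Phi_{a_s}$. Moreover, at every point with distinct coordinates, some $\phi\in\Phi$ has $\phi_1\ne\phi_4$.*

**Theorem 5 (Failure Without Confluence).** *For every $r\ge8$ there are a dimension $d$, a family on an interval that contains the translations and has leader number $r$, and an $r$-rooted graph with three followers, with the following property. For generic $q$, there is a configuration $y\ne0$ that vanishes at the leaders and agrees with some target formation on each $\bar{\mathcal N}_i$, $i\in\mathcal V_f$. In particular, statements (b) and (d) of Theorem 3 fail.*

*Proof.* The space $\Phi_a$ is the null space of a matrix with entries in $\mathbb Q[a]$. Choose a basis $\phi^1(a),\dots,\phi^{d-1}(a)$ of this null space over $\mathbb Q(a)$, and clear denominators. These vectors lie in $\Phi_a$ for every real $a$, and they form a basis when $a$ is transcendental. On the parameter space $\Phi^*$, define
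$$E(a)z=\big(z(\phi^1(a)),\dots,z(\phi^{d-1}(a))\big).$$
By Lemma 4, the leader number is at most $r$. Append one coordinate that ranges independently over the polynomials of degree less than $r$. The leader number is now exactly $r$.

The matrix $E(a_1)$ has full row rank, so $E(a_1)T=I_d$ for some $T$. On a small interval around $a_1$, replace $E(a)$ by $(E(a)T)^{-1}E(a)$. The null spaces and the leader number are unchanged, and the family now contains the translations.

Take one agent for each variable. The three agents of group 4 are the followers $f_1,f_2,f_3$, and $f_j$ senses every other agent outside group $j$. One follower senses $r$ agents, and any two together sense all $r+1$ leaders. Hence the graph is $r$-rooted.

For $j=1,\dots,4$, define $z_j\in\Phi^*$ by $z_j(\phi)=(\phi_j-\phi_4)(q)$, and set the appended parameters to zero. Let an agent in group $i$ have nominal point $a$. By the definition of $\Phi_a$, the vector $E(a)z_j$ is the same for all $j\ne i$. Take this vector as the position of that agent in $y$.

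Since $z_4=0$, the configuration $y$ vanishes at the leaders. On $\bar{\mathcal N}_{f_j}$ it agrees with $\mathbf Ez_j$. Lemma 4 gives $z_1\ne0$, and $\bar{\mathcal N}_{f_1}$ contains $r+1$ generic nominal points, so $y\ne0$.

If law (6) tracked every constant maneuver, it would hold every constant target at rest. It would then also hold $y$ at rest, which contradicts tracking for $\theta\equiv0$. ∎

The last argument applies equally to any memoryless distributed law that holds every constant target at rest.

## V. Conclusions

For generic formations, the number of leaders that determine a maneuver is also the required number of disjoint paths, in the sense of Theorem 3, whenever the family is confluent or needs at most three leaders. For every $r\ge8$, some analytic family violates this law. Three problems are left open: the cases $4\le r\le7$, the existence of a counterexample in two or three dimensions, and global convergence along nonlinear groups. The gain design also provides no bounds on conditioning, which would be needed for large formations.

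## Appendix: Proof of Lemma 4

Choose distinct transcendental reals $a_1,\dots,a_r$. Replace each variable $x$ by homogeneous coordinates $(x^0,x^1)$, and write
$$[x,x']=x^1x'^0-x^0x'^1,\qquad [x,a]=x^1-ax^0 .$$
Let $R$ be the complex polynomial ring in these coordinates, graded by the degree in each pair. Denote the variables of group $i$ by $x_{i\alpha}$, and put $\pi_i(a)=\prod_\alpha[x_{i\alpha},a]$.

Let $M_0=R^4/R(1,1,1,1)$, with standard generators $\mathbf e_1,\dots,\mathbf e_4$. Let $\mathcal R_a\subseteq M_0$ be the submodule on which $\pi_i(a)$ divides $\phi_j-\phi_k$ whenever $i\notin\{j,k\}$. Note that
$$\mathbf e_j\prod_{i\in\{0,\dots,4\}\setminus\{j\}}\pi_i(a)\ \in\ \mathcal R_a . \tag{10}$$

For each pair $\{k,l\}\subset\{1,2,3,4\}$, with complementary pair $\{i,j\}$, define an ideal and a submodule by
$$J_{kl}=\prod_{\alpha\ne\alpha',\ \beta\ne\beta'}\big([x_{k\alpha},x_{l\beta}],\,[x_{k\alpha'},x_{l\beta'}]\big),$$
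$$M_{kl}=\{\phi:\phi_k-\phi_l\in J_{kl}\}=R\mathbf e_i+R\mathbf e_j+J_{kl}\mathbf e_k .$$
Finally, set
$$M=\sum_{\{k,l\}}\Big(\prod_{\{k',l'\}\ne\{k,l\}}J_{k'l'}\Big)M_{kl}.$$

Fix a complex point $\xi$ at which no coordinate pair is $(0,0)$. Call a submodule $M'$ *split* if $M'=\sum_s(M'\cap\mathcal R_{a_s})$ after localization at $\xi$. Sums of split modules are split, and so are their products with ideals. We show that $M$ is split.

Let $P_i\subset\mathbb P^1(\mathbb C)$ be the set of values of group $i$ at $\xi$. Choose a set $A$ of eight of the $a_s$ outside $P_0$. Call $\{k,l\}$ *matched* if $J_{kl}$ vanishes at $\xi$. This means that two variables of group $k$ coincide, respectively, with two variables of group $l$, and it implies $|P_k\cup P_l|\le4$. Call $\{k,l\}$ *critical* if
$$A\subseteq P_i\cup P_j\cup(P_k\cap P_l).$$

*Step 1: If $\{k,l\}$ is matched, then $M_{kl}$ is split.* Since $|P_j\cup P_k\cup P_l|\le7$, some $a\in A$ lies outside this union. Then (10) supplies a unit multiple of $\mathbf e_i$. The same argument supplies $\mathbf e_j$.

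It remains to obtain $\psi\mathbf e_k$, where $\psi$ is a generator of $J_{kl}$ formed by choosing one bracket from each factor. Take distinct $a,a'\in A$ outside $P_i\cup P_j$. We claim that, after possibly exchanging $a$ and $a'$,
$$\psi=\lambda\pi_l(a)+\mu\pi_k(a) \tag{11}$$
for some $\lambda,\mu$ in the local ring. This is immediate if $a$ or $a'$ lies outside $P_k\cap P_l$, because one of the corresponding two polynomials is then a unit.

Otherwise, let $\mathcal S$ be the set of brackets $[x_{k\alpha},x_{l\beta}]$ whose two variables both equal $a$ at $\xi$, and define $\mathcal S'$ likewise for $a'$. Each member of $\mathcal S$ is paired with each member of $\mathcal S'$ in a factor of $J_{kl}$. Hence $\psi$ contains all brackets of $\mathcal S$ or all brackets of $\mathcal S'$. Assume the former.

Up to a unit, the product over $\mathcal S$ is the resultant of two monic polynomials. Their roots are the affine coordinates $x^1/x^0$ of those variables in groups $k$ and $l$, respectively, that equal $a$ at $\xi$. A resultant lies in the ideal generated by its two polynomials. Evaluating them at $a$ gives unit multiples of $\pi_k(a)$ and $\pi_l(a)$, which proves (11).

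By (10) and (11), the element
$$\pi_0(a)\pi_i(a)\pi_j(a)\big(\lambda\pi_l(a)\mathbf e_k-\mu\pi_k(a)\mathbf e_l\big)$$
belongs locally to $M_{kl}\cap\mathcal R_a$. Modulo $\mathbf e_i$ and $\mathbf e_j$, it is a unit multiple of $\psi\mathbf e_k$.

*Step 2: If no pair is critical, then $M$ is split.* Let $I$ be the set of $j\in\{1,\dots,4\}$ for which some $a\in A$ lies in no $P_i$ with $i\ne j$. If $I$ were contained in a pair $\{i,j\}$, every point of $A$ outside $P_i\cup P_j$ would lie in $P_k\cap P_l$. The pair $\{k,l\}$ would then be critical. Thus $|I|\ge3$, and (10) shows that $M_0$ is split.

Each $M_{kl}$ either equals $M_0$ locally or is covered by Step 1. Hence $M$ is split.

*Step 3: If $\{k,l\}$ is critical, then $M$ is split.* At least two points of $P_k\cap P_l$ lie outside $P_i\cup P_j$. Thus $\{k,l\}$ is matched, and no pair with one index in $\{i,j\}$ and one in $\{k,l\}$ is matched. Also $|P_i\cup P_j|\ge5$, so $\{i,j\}$ is not matched. Locally, therefore, $M=M_{kl}+J_{kl}M_0=M_{kl}$, and Step 1 applies.

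We have shown that the finitely generated multigraded module $M/\sum_s(M\cap\mathcal R_{a_s})$ vanishes at every such $\xi$. By the Nullstellensatz, it is annihilated by a power of the ideal $\prod_x(x^0,x^1)$. Its component of multidegree $(D,\dots,D)$ is consequently zero for all large $D$.

Let $\Phi$ consist of the real elements of $M$ of this multidegree, with every $x^0$ set equal to one. The generators of $M$ have rational coefficients, so $\Phi$ has a rational basis. Taking real parts gives $\Phi=\sum_s\Phi_{a_s}$. Finally, $M$ contains $\big(\prod_{\{k,l\}}J_{kl}\big)\mathbf e_1$. For large $D$, the space $\Phi$ therefore contains $\mathbf e_1$ multiplied by a product of differences of distinct variables. This proves the last assertion. ∎
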